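# Robust incremental passivation by output feedback, with an exact test from noisy data for plants with output nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when noisy input-output data suffice to make a nonlinear plant incrementally passive. The plants are square and are linear apart from a known library of functions of the measured output. The data satisfy a rank condition and an energy bound on the noise. With three or more inputs, the Jacobian of the library must grow at most polynomially. We allow the supply rate to carry a constant, plant-dependent weight.

In this setting, one static output feedback makes every data-consistent plant strictly incrementally passive if and only if each such plant could be passivated using its exact model and full state. This is equivalent to an explicit frequency test on the data. For polynomial libraries, the same feedback yields global asymptotic regulation for every neutrally stable linear exosystem and every internal-model gain.

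The design rests on a theorem for families of relative-degree-one plants with nonlinear, uniformly contracting inverse dynamics and a common positivity condition on their input gains. Under the same restriction on growth, an output feedback with one state passivates the whole family. We show that the weight, the controller state, and the growth restriction cannot be removed from that theorem.

## 1. Introduction

Direct data-driven control computes a controller from measurements and certifies it for all plants that could have produced them [3, 4, 5]. Noisy measurements typically leave a set of plants with nonempty interior. Strict inequalities, such as those expressing stability, can hold throughout such a set. Passivity is different, because it contains an equality between the input and output matrices.

This difficulty matters in output regulation. Pavlov and Marconi [2] showed that an incrementally passive plant can be regulated by attaching a passive internal model, so that the two parts of the regulator are designed independently. Liu and Guo [1] obtained the passivating feedback from data. Their design uses noise-free samples of the state and its derivative, feeds back the full state, and cancels the nonlinearities exactly. They single out the passivity equality as the obstacle to handling noise. They also leave open the use of input-output data and the treatment of unmatched nonlinearities.

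Other data-driven results have different aims. The nonlinear regulators of [6, 7] use state measurements and remove selected harmonics of the error, and [7] allows noisy data. The input-output design in [8] concerns linear plants, while [9] enforces ordinary passivity for a designed output. In the model-based literature, ordinary passivation is well understood [10, 11, 12], and [2] contains an output-feedback incremental passivation result. Global robust regulators for minimum-phase plants are also available [19, 20], with stabilizers designed for the plant and the internal model together.

This paper resolves the questions of [1] for plants with output nonlinearities. The design has two steps. First, we passivate all consistent plants with one controller, letting a constant weight in the supply rate depend on the plant. Second, we attach an internal model that is passive for every such weight. The regulator therefore never needs to know the weight.

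***Contribution.*** The results are the following.

- We passivate, by a first-order output feedback, any family of relative-degree-one plants with uniformly contracting inverse dynamics, common growth bounds, and input gains that one matrix makes positive definite (Theorem 1). No nonlinearity is cancelled. Growth may be arbitrary for one or two inputs and must be polynomial otherwise.
- For plants with output nonlinearities, under the assumptions in the abstract, we give a necessary and sufficient test for passivation from noisy input-output data (Theorem 2). No common storage function is imposed, and necessity holds against dynamic state feedback that knows the plant.
- When the test holds and the library is polynomial, we obtain global asymptotic regulation (Theorem 3). The test is also necessary for any design, passivity-based or not, that is locally exponentially stable with all the internal models considered (Theorem 4).
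- We establish three limits for controllers that are affine in the virtual input (Proposition 1). In particular, with two or more inputs and an open set of input gains, no common weight is possible. The unweighted robust passivation problem raised in [1] then has no solution in this class.

Several tools are borrowed. Weighted passivity and graded input scalings were used in linear adaptive control in [13, 14], and the scaling idea goes back to [15]. The controller state is a norm estimator in the manner of [16, 17]. The data test uses the real stability radius formula of [18].

***Outline.*** Section 2 states the problem. Section 3 treats model-based and data-driven passivation. Section 4 designs the regulator. Section 5 proves the limits, and Section 6 concludes.

***Notation.*** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. We write $X+(*)^\top$ for $X+X^\top$. Subscripts $1,2$ on signals label two solutions, and $\delta y=y_1-y_2$, $\delta\kappa=\kappa(y_1)-\kappa(y_2)$, and so on. Derivatives with respect to the first and second arguments are $\partial_1$ and $\partial_2$.

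## 2. Problem formulation

Consider the plant and exosystem

$$
\begin{aligned}
\dot x_{[i]}&=x_{[i+1]}+A_iZ(y)+B_iu+E_iw,\qquad i=1,\dots,n,\\
y&=x_{[1]},\qquad e=y+Fw,\qquad \dot w=Sw,
\end{aligned}\tag{1}
$$

where $x_{[i]},u,y,e\in\mathbb R^m$ and $x_{[n+1]}=0$. The integer $n$, the library $Z$, and the matrix $S$ are known. The other matrices, the state $x$, and the exosignal $w$ are unknown. In closed loop, $y$ and $e$ are measured. Define

$$
\Theta=[A_1\ \cdots\ A_n\ \ B_1\ \cdots\ B_n],\qquad N(s)=\sum_{i=1}^nB_is^{n-i}.
$$

**Assumption 1.** The eigenvalues of $S$ are semisimple and lie on the imaginary axis. The library $Z$ is $C^1$, vanishes at $0$, and has $y$ as its first $m$ entries. If $m\ge3$, its Jacobian is bounded by a polynomial.

The experiment records $u$ and $y$. Let $\mathcal F_i$ be the filter $s^{n-i}/(s+1)^n$ started at rest. Taking Laplace transforms in (1) shows that

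$$
\mathcal F_0y-\sum_{i=1}^n\big(A_i\mathcal F_iZ(y)+B_i\mathcal F_iu\big)
$$

is a linear combination of the entries of $\exp(St)$ and the functions $t^j\exp(-t)$, $j<n$. Sample all signals at finitely many instants. Collect $\mathcal F_0y$ in $Y_0$, the filtered regressors in $Z_0$, and the known functions just listed in $M_0$. Then

$$
Y_0=\Theta Z_0+\Gamma M_0+D,\tag{2}
$$

where $\Gamma$ is unknown and $D$ is the equation error caused by noise. Let $\Pi$ be the orthogonal projector onto $\ker M_0$.

**Assumption 2.** The noise satisfies $DD^\top\preceq\Delta$ for a known $\Delta$, and $\mathbf A:=Z_0\Pi Z_0^\top\succ0$.

A plant is *consistent* if its $\Theta$ satisfies (2) for some $\Gamma$ and some $D$ with $DD^\top\preceq\Delta$. Its matrices $E_i$ and $F$ are arbitrary. We have $DD^\top\succeq D\Pi D^\top$, with equality for a suitable $\Gamma$. Hence consistency means

$$
(Y_0-\Theta Z_0)\Pi(Y_0-\Theta Z_0)^\top\preceq\Delta .
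$$

Completing the square as in [5] gives the compact convex set

$$
\mathcal C=\{\hat\Theta+\mathbf Q^{1/2}\Upsilon\mathbf A^{-1/2}:\ \Upsilon\text{ real},\ \|\Upsilon\|\le1\},\tag{3}
$$

where

$$
\hat\Theta=Y_0\Pi Z_0^\top\mathbf A^{-1},\qquad 
\mathbf Q=\Delta-(Y_0-\hat\Theta Z_0)\Pi(Y_0-\hat\Theta Z_0)^\top\succeq0 .
$$

**Problem.** Decide from the data whether one output feedback makes all consistent plants incrementally passive. If so, construct it and use it in a regulator for which all solutions are bounded and $e(t)\to0$.

## 3. Incremental passivation via output feedback

### 3.1. Incremental passivity

Necessity statements concern all finite-dimensional controllers

$$
\dot\xi=\varphi_0(\xi,x)+\varphi_1(\xi,x)v,\qquad u=\psi_0(\xi,x)+\psi_1(\xi,x)v,\tag{4}
$$

with $C^1$ coefficients and virtual input $v\in\mathbb R^m$. Such a controller *vanishes at the origin* if $\varphi_0$ and $\psi_0$ do. With $\chi=(x,\xi)$, the closed loop has the form

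$$
\dot\chi=f(\chi,w)+g(\chi)v,\qquad y=C\chi,
$$

where $g$ is $C^1$ and $C$ has full row rank.

**Definition 1.** A controller *passivates* a plant, with *weight* $\Sigma=\Sigma^\top\succ0$, if there are $c>0$ and a regular $C^1$ function $V(\chi_1,\chi_2)\ge0$ such that

$$
\dot V\le\delta y^\top\Sigma\,\delta v-c|\delta x|^2\tag{5}
$$

for all $\chi_1,\chi_2,v_1,v_2$ and every common value of $w$. Here *regular* means that $V\to\infty$ when $|\chi_1|\to\infty$ with $\chi_2$ bounded.

Since $\delta e=\delta y$, the case $\Sigma=I$ is a strict form of the incremental passivity used in [1, 2]. When one controller passivates several plants, $V$ and $\Sigma$ may depend on the plant.

The first lemma shows that neither a dynamic controller nor a nonquadratic storage function avoids the passivity equality.

**Lemma 1.** *If (5) holds, then $\Sigma Cg(\chi)$ is constant, symmetric, and positive definite.*

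*Proof.* Inequality (5) is affine in $v_1$ and $v_2$, so

$$
\partial_1V\,g(\chi_1)=\delta y^\top\Sigma,\qquad \partial_2V\,g(\chi_2)=-\delta y^\top\Sigma.\tag{6}
$$

For $b_1,b_2\in\mathbb R^m$, let $\chi_i(\cdot)$ be an integral curve of $gb_i$, and put $P(s,t)=V(\chi_1(s),\chi_2(t))$. By (6),

$$
P_s=(y_1(s)-y_2(t))^\top\Sigma b_1,\qquad P_t=-(y_1(s)-y_2(t))^\top\Sigma b_2 .
$$

Thus $P$ is $C^2$, and equality of its mixed derivatives gives

$$
b_1^\top\Sigma Cg(\chi_2)b_2=b_2^\top\Sigma Cg(\chi_1)b_1 .
$$

The points and vectors are arbitrary, so $\Sigma Cg$ is constant and symmetric.

Now take $b_1=b\ne0$ and initial points with $\delta y=b$. Then

$$
P(s,0)=P(0,0)+s\,b^\top\Sigma b+\tfrac12s^2\,b^\top\Sigma Cgb .
$$

By regularity, the curve $\chi_1$ exists for all real $s$. Since $P\ge0$, it follows that $b^\top\Sigma Cgb>0$. ∎

### 3.2. Model-based passivation of a family of plants

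This subsection allows nonlinear inverse dynamics. Consider a family of plants

$$
\dot z=q(z,y,w),\qquad \dot y=a(z,y,w)+Gu,\tag{7}
$$

with state $x=(z,y)$, continuous $q$ and $a$, and $w$ in a closed set $\mathbb W$. The plants of [1] take this form, with $y=e$, when the error is linear in the state and has relative degree one.

**Assumption 3.** There are $\lambda>0$ and a continuous nondecreasing function $\ell\ge1$, common to the family, with the following properties. Each plant has a $C^1$ function $W(z_1,z_2)\ge|z_1-z_2|^2$, with $W(z,z)=0$, such that

$$
\partial_1W\,q(z_1,y,w)+\partial_2W\,q(z_2,y,w)\le-4\lambda W,\qquad |\partial_2W|\le\ell(|z_2|)\sqrt W .\tag{8}
$$

Moreover, $|q(0,y,w)|\le\ell(|y|)$, and on $\{|z|,|y|\le R\}$,

$$
|\delta q|,\ |\delta a|\le\ell(R)(|\delta z|+|\delta y|).\tag{9}
$$

**Assumption 4.** The gains $G$ lie in a compact set $\mathcal G$, and some $K_0$ satisfies $GK_0+(*)^\top\succ0$ for all $G\in\mathcal G$.

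**Remark 1 (On the assumptions).** Suppose that a static state feedback achieves $\dot V\le\delta y^\top\Sigma\,\delta v-4\lambda V$ for (7), with $V$ as in Definition 1. Lemma 1 and (6) force $V$ to be a function $W(z_1,z_2)$ plus a quadratic form in $\delta y$. Setting $y_1=y_2$ gives the first inequality in (8). The second is automatic for a positive definite quadratic form in $\delta x$, the type of storage used in [1]. Assumption 4 will be a consequence of the data test.

We first arrange the passivity equality for all gains, using weights that are nearly equal.

**Lemma 2.** *Under Assumption 4, for every $\varepsilon\in(0,1)$ there are invertible matrices $T$ and $\bar K$ with the following property. For each $G\in\mathcal G$ and $\Lambda=TG\bar K$, there is a symmetric $\Sigma$ such that $\|\Sigma-I\|\le\varepsilon$ and $\Sigma\Lambda$ is symmetric positive definite. If $m\le2$, then $\Sigma$ can be taken diagonal.*

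*Proof.* The leading principal minors of $GK_0$ are positive. It therefore factors, continuously in $G$, into a unit lower triangular matrix and an upper triangular matrix with positive diagonal.

Let $D_t=\mathrm{diag}(1,t,\dots,t^{m-1})$, and factor $X=D_\tau GK_0D_\tau^{-1}=\mathsf L\mathsf U$ in this way. Conjugation multiplies the $(i,j)$ entry by $\tau^{i-j}$. Hence $\mathsf L\to I$ uniformly on $\mathcal G$ as $\tau\to0$. Fix $\tau>0$ with $\|(\mathsf L\mathsf L^\top)^{-1}-I\|\le\varepsilon/2$ on $\mathcal G$.

Take $T=D_\tau$ and $\bar K=K_0D_\tau^{-1}D_t$, so that $\Lambda=XD_t$. Consider the following square linear system for a symmetric $\Sigma$:

$$
(\Sigma X)_{ij}=t^{i-j}(\Sigma X)_{ji}\quad(i>j),\qquad (\mathsf L^\top\Sigma\mathsf L)_{ii}=1 .
$$

For $t>0$, the first equations say that $\Sigma\Lambda$ is symmetric. For $t=0$, they say that $\Sigma X$ is upper triangular. Equivalently, the symmetric matrix $\mathsf L^\top\Sigma\mathsf L$ is upper triangular, hence diagonal.

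At $t=0$, the unique solution is therefore $\Sigma=(\mathsf L\mathsf L^\top)^{-1}$, and $\Sigma X=\mathsf L^{-\top}\mathsf U$ has positive leading principal minors. By compactness, one small $t>0$ keeps the system uniquely solvable on all of $\mathcal G$, with $\|\Sigma-I\|\le\varepsilon$ and these minors positive. Sylvester's criterion gives $\Sigma\Lambda\succ0$.

For $m=1$, this yields $\Sigma=1$. For $m=2$, take instead $t=\tau^2$. Then $XD_t\to\mathrm{diag}((GK_0)_{11},0)$ uniformly as $\tau\to0$. Replace $T$ by $OT$ and $\bar K$ by $\bar KO^\top$, where $O$ is the rotation by $\pi/4$. All four entries of $\Lambda$ now tend to $(GK_0)_{11}/2$, which is bounded away from zero.

Thus $\Sigma=\mathrm{diag}(1,\Lambda_{12}/\Lambda_{21})$ tends to $I$. For small $\tau$, the matrix $\Sigma\Lambda$ is symmetric, with positive first entry and positive determinant. ∎

Next, we need one nonlinear damping term that works for all these weights.

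**Lemma 3.** *Let $\varrho\ge0$ be continuous and nondecreasing. In each case below, there is a smooth $\kappa:\mathbb R^m\to\mathbb R^m$, with $\kappa(0)=0$, such that*

$$
\delta y^\top\Sigma\,\delta\kappa\ge\varrho(\max\{|y_1|,|y_2|\})\,|\delta y|^2
$$

*for all $y_1,y_2$ and all the stated $\Sigma$:*

*(a) $\varrho(R)\le c_0(1+R^2)^p$ and $\|\Sigma-I\|\le1/(4p+2)$;*

*(b) $m\le2$, and $\Sigma$ is diagonal with $\frac12I\preceq\Sigma\preceq2I$.*

*Proof.* On at least a quarter of the segment from $y_1$ to $y_2$, the norm is at least $\frac12\max\{|y_1|,|y_2|\}$. It therefore suffices to obtain

$$
b^\top\Sigma\,D\kappa(\zeta)\,b\ge4\varrho(2|\zeta|)|b|^2\qquad\text{for all }\zeta,b .
$$

In case (a), take $\kappa(\zeta)=k(1+|\zeta|^2)^p\zeta$. Its Jacobian is $k(1+|\zeta|^2)^pJ$, with $I\preceq J\preceq(2p+1)I$. Since $b^\top\Sigma Jb\ge|b|^2/2$, the value $k=8c_04^p$ works.

In case (b), choose a smooth convex nondecreasing function $h$ with $h(s^2)\ge8\varrho(2s)+2$. Define the components of $\kappa$ by

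$$
\kappa_i(\zeta)=h(|\zeta|^2)\zeta_i+\int_0^{\zeta_i}32s^4h'(2s^2)^2\,ds .
$$

The claim is immediate for $m=1$. For $m=2$, suppose by symmetry that $|\zeta_1|\ge|\zeta_2|$, and put $\beta=\zeta_1^2h'(2\zeta_1^2)$. Since $\Sigma$ is diagonal,

$$
(b^\top\Sigma\zeta)(\zeta^\top b)\ge-4\zeta_1^2|b_1b_2| .
$$

Consequently,

$$
b^\top\Sigma\,D\kappa\,b\ge\tfrac12h|b|^2-8\beta|b_1b_2|+16\beta^2b_1^2\ge(\tfrac12h-1)|b|^2 . \qquad ∎
$$

**Theorem 1.** *Let Assumptions 3 and 4 hold. If $m\ge3$, let $\ell$ be bounded by a polynomial. Then there are an invertible $K$ and smooth functions $\gamma$ and $\kappa$, with $\kappa(0)=0$, such that*

$$
\dot r=-\lambda r+\gamma(y),\qquad u=K\big(v-ry-\kappa(y)\big),\qquad r\in\mathbb R,\tag{10}
$$

*passivates every plant of the family. The weight depends on the plant only through $G$, and equals $1$ if $m=1$. All the storage functions vanish at a common point $(\chi_0,\chi_0)$.*

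*Suppose in addition that $|\partial_2W|\le\ell(0)\sqrt W$ and that (9) holds on all of $\{|y|\le R\}$. Then a static feedback*

$$
u=K\big(v-\kappa(y)\big)\tag{11}
$$

*suffices, and the bound on $q(0,y,w)$ is not needed.*

*Proof.* If $m\le2$, apply the diagonal version of Lemma 2 with $\varepsilon=1/2$. If $m\ge3$, choose an integer $d\ge1$ with $\ell(R)=O((1+R^2)^d)$, put $p=16d^2$, and apply Lemma 2 with $\varepsilon=1/(4p+2)$.

We work with $Ty$ and $Tv$, and call them $y$ and $v$ again. This preserves Assumption 3 with the same $d$. On returning to the original coordinates, (10) keeps its form with $K=\bar KT$, and a weight $\Sigma$ becomes $T^\top\Sigma T$. The closed loop now satisfies

$$
\dot y=a+\Lambda\big(v-ry-\kappa(y)\big).
$$

The matrix $H=\Sigma\Lambda^{-1}=\Lambda^{-\top}(\Sigma\Lambda)\Lambda^{-1}$ is symmetric positive definite. Throughout the family, $\frac12I\preceq\Sigma\preceq2I$ and $\|H\|\le h_0$ for some constant $h_0$.

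*Step 1: the inverse dynamics.* Put $R_y=\max\{|y_1|,|y_2|\}$ and $R=\max\{|z_1|,|z_2|,R_y\}$. By (8) and (9),

$$
\begin{aligned}
\dot W+\delta y^\top H\delta a
&\le-4\lambda W+\big(\ell(R)^2+h_0\ell(R)\big)\sqrt W|\delta y|+h_0\ell(R)|\delta y|^2\\
&\le-\lambda W+\big(\rho(|z_1|)+\rho(|z_2|)+\rho(R_y)\big)|\delta y|^2,
\end{aligned}\tag{12}
$$

where $\rho=(\ell^2+h_0\ell)^2/(12\lambda)+h_0\ell$.

*Step 2: estimating the unmeasured terms.* Let $U_0(z)=W(z,0)\ge|z|^2$. Applying (8) at $(z,0)$ gives

$$
\dot U_0\le-4\lambda U_0+\ell(0)\ell(|y|)\sqrt{U_0}\le-2\lambda U_0+\sigma,\qquad \sigma=\frac{\ell(0)^2\ell(|y|)^2}{8\lambda}.
$$

Choose a smooth convex nondecreasing $\Phi$ with $\Phi(s^2)\ge4\rho(s)$, and put $U=\Phi(U_0)$. Then $U\ge4\rho(|z|)$. Convexity gives $U_0\Phi'(U_0)\ge U-\Phi(0)$, and therefore

$$
\dot U\le-\lambda U_0\Phi'(U_0)+\Phi'(U_0)(\sigma-\lambda U_0)
\le-\lambda U+\lambda\Phi(0)+\sigma\Phi'(\sigma/\lambda).
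$$

Let $\gamma(y)$ be a smooth upper bound for the last two terms. It is the same for all plants. The function $\mu=\max\{U-r,0\}$ has a $C^1$ square, and

$$
\tfrac{d}{dt}\mu^2\le-2\lambda\mu^2 .\tag{13}
$$

*Step 3: the storage function.* Define

$$
V=W+\tfrac12\delta y^\top H\delta y+\tfrac12(\delta r)^2+\tfrac1{2\lambda}(\mu_1^2+\mu_2^2).
$$

This function is $C^1$ and regular. It vanishes when both states equal $(z,y,r)=(0,0,\Phi(0))$.

Because the feedback gain is linear in $r$, we have the exact identity

$$
\delta(ry)=\tfrac12(r_1+r_2)\,\delta y+\tfrac12(y_1+y_2)\,\delta r .
$$

Since $r_i\ge U_i-\mu_i$, the first term contributes to $\dot V$ at most

$$
\sum_{i=1}^2\big(-\tfrac14U_i+\mu_i\big)|\delta y|^2
\le-\sum_{i=1}^2\rho(|z_i|)|\delta y|^2+\mu_1^2+\mu_2^2+2R_y^2|\delta y|^2 .\tag{14}
$$

Let $\gamma_1(R)=\max_{|y|\le R}|\nabla\gamma(y)|$. The second term, together with the derivative of $\frac12(\delta r)^2$, contributes at most

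$$
-\lambda(\delta r)^2+|\delta r|\big(\gamma_1(R_y)+2R_y\big)|\delta y|
\le\frac{(\gamma_1(R_y)+2R_y)^2}{4\lambda}|\delta y|^2 .\tag{15}
$$

Combining (12)–(15) yields

$$
\dot V\le\delta y^\top\Sigma\,\delta v-\lambda W-|\delta y|^2+\varrho(R_y)|\delta y|^2-\delta y^\top\Sigma\,\delta\kappa,\tag{16}
$$

where

$$
\varrho(R)=1+\rho(R)+2R^2+\frac{(\gamma_1(R)+2R)^2}{4\lambda}.
$$

The remaining positive term depends only on the measured outputs.

*Step 4: damping.* If $m\le2$, Lemma 3(b) removes that term. If $m\ge3$, we may take $\Phi(s)$ proportional to $(1+s)^{4d}$ and $\gamma(y)$ proportional to $(1+|y|^2)^{8d^2}$. Then $\varrho(R)=O((1+R^2)^p)$ for the $p$ fixed at the start, and Lemma 3(a) applies. In both cases (5) holds.

Under the additional hypotheses, (12) holds without the terms $\rho(|z_i|)$. Step 2 is then unnecessary. The feedback (11) and the storage $V=W+\frac12\delta y^\top H\delta y$ give (16) with $\varrho=1+\rho$. ∎

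### 3.3. Data-driven incremental passivation

For a complex matrix $X$, let $\mu_{\mathbb R}(X)$ be the reciprocal of the smallest norm of a real $\Upsilon$ with $\det(I-\Upsilon X)=0$. Set it to zero if no such $\Upsilon$ exists. By [18],

$$
\mu_{\mathbb R}(X)=\inf_{0<t\le1}\sigma_2\begin{bmatrix}\operatorname{Re}X&-t\operatorname{Im}X\\ t^{-1}\operatorname{Im}X&\operatorname{Re}X\end{bmatrix},
$$

where $\sigma_2$ is the second largest singular value.

Define the proper rational matrix $J$ by requiring $\Theta J(s)=N(s)/(s+1)^{n-1}$ for all $\Theta$. In particular, $\Theta J(\infty)=B_1$. Hats denote quantities computed from $\hat\Theta$. Put

$$
\mathcal T(s)=\mathbf A^{-1/2}J(s)\big(\hat\Theta J(s)\big)^{-1}\mathbf Q^{1/2}.
$$

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) The matrix $\hat B_1$ is invertible, $\det\hat N(s)$ is Hurwitz, and*

$$
\mu_{\mathbb R}(\mathcal T(\mathrm i\omega))<1\qquad\text{for all }\omega\in[0,\infty].\tag{17}
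$$

*(ii) For every consistent plant, $B_1$ is invertible and $\det N(s)$ is Hurwitz.*

*(iii) One static output feedback (11), with smooth $\kappa$ and $\kappa(0)=0$, passivates every consistent plant.*

*(iv) Each consistent plant is passivated by some controller (4) that vanishes at the origin and may depend on that plant.*

*The feedback in (iii) can be chosen from $\mathcal C$ and $Z$ alone, with positive definite quadratic storage functions of $\delta x$.*

*Proof.* (i) ⇔ (ii). Wherever $\hat\Theta J(s)$ is invertible, (3) gives

$$
\det\Theta J(s)=\det\big(\hat\Theta J(s)\big)\det\big(I+\Upsilon\mathcal T(s)\big).
$$

Both statements imply that $\hat\Theta$ has the property in (ii). Given this, (17) says exactly that no consistent plant has a singular $B_1$ or an imaginary zero of $\det N$. Hence (ii) implies (i). Conversely, under (i), $\det N$ has constant degree on the connected set $\mathcal C$. Its roots move continuously and never meet the imaginary axis, which proves (ii).

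(ii) ⇒ (iii). Introduce $z_{[i]}=x_{[i+1]}-B_{i+1}B_1^{-1}y$ for $1\le i<n$. The plant takes the form (7) with $G=B_1$, and $q$ and $a$ are linear in $(z,Z(y),w)$. The matrix $A_z=\partial q/\partial z$ is a block companion matrix, with

$$
\det(sI-A_z)=\det\big(N(s)B_1^{-1}\big).
$$

It is Hurwitz and depends continuously on $\Theta\in\mathcal C$.

Solve $A_z^\top P+PA_z=-I$, and let $W$ be a suitable multiple of $\delta z^\top P\delta z$. By compactness, the bounds for the static part of Theorem 1 hold with

$$
\ell(R)=c_0\Big(1+\max_{|y|\le R}\|DZ(y)\|\Big).
$$

They do not involve $E_i$ or $w$, which cancel from all increments.

It remains to verify Assumption 4. Put $\mathbf R=\mathbf A^{-1/2}J(\infty)\hat B_1^{-1}$. The matrix $\mathcal T(\infty)=\mathbf R\mathbf Q^{1/2}$ is real, so (17) gives $\|\mathbf R\mathbf Q^{1/2}\|<1$. Choose $\mathbf Q_1\succ\mathbf Q$ with $\|\mathbf R\mathbf Q_1^{1/2}\|<1$, and set $K_0=\hat B_1^{-1}\mathbf Q_1$. For every consistent plant,

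$$
B_1K_0=\mathbf Q_1^{1/2}\big(I+\Upsilon_1\mathbf R\mathbf Q_1^{1/2}\big)\mathbf Q_1^{1/2},\qquad 
\Upsilon_1=\mathbf Q_1^{-1/2}\mathbf Q^{1/2}\Upsilon .
$$

Since $\|\Upsilon_1\|\le1$, we have $B_1K_0+(*)^\top\succ0$. Theorem 1 now proves (iii) and the final assertion.

(iii) ⇒ (iv) is immediate.

(iv) ⇒ (ii). Here $Cg=B_1\psi_1$, so Lemma 1 shows that $B_1$ and $\psi_1$ are invertible. Take $w=0$, $v_2=0$, and $\chi_2\equiv0$. Start $\chi_1$ with $y_1=0$ and arbitrary $z_1$, and choose $v_1$ by feedback to keep $y_1\equiv0$. Then

$$
\dot z_1=A_zz_1,\qquad \dot V\le-c|z_1|^2 .
$$

By regularity, $\chi_1$ is bounded and exists for all positive times. Every solution of $\dot z=A_zz$ is thus square integrable, so $A_z$ is Hurwitz. ∎

**Remark 2 (Meaning of the test).** If the test fails, some plant that explains the data cannot be passivated even when it is known exactly and its state is measured. If the test holds, neither the remaining uncertainty nor the missing state measurements prevent passivation.

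## 4. Data-driven output regulator design

We use an internal model with the same dynamics in each error channel. Its state is a matrix $\eta\in\mathbb R^{m\times\nu}$:

$$
\dot\eta=\eta\Omega-\alpha\,e\,\Xi^\top,\qquad \tilde v=\eta\,\Xi .\tag{18}
$$

Here $\alpha>0$, $\Omega=-\Omega^\top$, $\Xi\in\mathbb R^\nu$, and $(\Omega,\Xi)$ is controllable. For every weight $\Sigma$, the function $V_{\rm IM}=\frac1{2\alpha}\operatorname{tr}(\delta\eta^\top\Sigma\,\delta\eta)$ satisfies

$$
\dot V_{\rm IM}=-\delta e^\top\Sigma\,\delta\tilde v .\tag{19}
$$

Indeed, $\delta\eta^\top\Sigma\,\delta\eta$ is symmetric, so its product with $\Omega$ has zero trace. We connect the two parts by

$$
v=\tilde v+\kappa(y-e).\tag{20}
$$

**Theorem 3.** *Let $\alpha>0$ be arbitrary. In each case below, all solutions of the loop closed by (18) and (20) are bounded, and $e(t)\to0$.*

*(a) Assumptions 1 and 2 and the test in Theorem 2 hold, the plant is consistent, and the feedback is the one constructed there. The library is polynomial of degree $d$, and every sum of between one and $d$ eigenvalues of $S$, with repetitions allowed, is an eigenvalue of $\Omega$. The initial state $w(0)$ is arbitrary.*

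*(b) The plant and controller are as in Theorem 1, with $y=e$, and $w(t)\in\mathbb W$ is bounded and continuous. The plant has a bounded solution with $e\equiv0$ whose input is a trigonometric polynomial with exponents in the spectrum of $\Omega$.*

*Proof.* In case (a), put $y^*=-Fw$. Both $w$ and $Z(y^*)$ are trigonometric polynomials with exponents in the spectrum of $\Omega$. Since $A_z$ is Hurwitz, the $z$ equation driven by $y^*$ has a solution $z^*$ of the same kind. The same is true of

$$
u^*=B_1^{-1}\big(\dot y^*-a(z^*,y^*,w)\big).
$$

Thus, in both cases, the plant has a bounded zero-error solution with such an input $u^*$.

By controllability of $(\Omega,\Xi)$, there is a real matrix $\eta_0$ with $K^{-1}u^*(t)=\eta_0\exp(\Omega t)\Xi$. Set $\eta^*=\eta_0\exp(\Omega t)$, and set $r^*=\gamma(0)/\lambda$ when (10) is used. This gives a bounded closed-loop solution with zero error.

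Compare any other solution with it. The signal $y-e$ is the same for both, so $\delta v=\delta\tilde v$ and $\delta y=\delta e=e$. Adding (5) and (19) gives

$$
\tfrac d{dt}(V+V_{\rm IM})\le-c|e|^2 .
$$

Regularity implies that the solution is bounded. Hence $\dot e$ is bounded and $e$ is square integrable. Barbalat's lemma gives $e(t)\to0$. ∎

In case (a), a change of exosystem requires changing only $(\Omega,\Xi)$. No new data and no new passivating feedback are needed. The next result shows that passivity loses nothing as a route to this independence.

**Theorem 4.** *Let Assumptions 1 and 2 hold. The test in Theorem 2 holds if and only if each consistent plant admits a controller (4), vanishing at the origin, with the following property. For $w=0$ and $v=\tilde v$, the origin is locally exponentially stable with every internal model (18).*

*Proof.* Suppose that the test holds, and use (11). With the second solution at the origin, $V+V_{\rm IM}$ is a positive definite quadratic form whose derivative is at most $-c|x|^2$. This inequality passes to the linearization. A solution of the linearization with $x\equiv0$ satisfies $\eta\Xi\equiv0$ and $\dot\eta=\eta\Omega$, so $\eta=0$. By LaSalle's principle, the linearization is Hurwitz.

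For the converse, fix a consistent plant and its controller. Let $(\mathcal A,\mathcal B,C)$ be their linearization from $v$ to $y$, of order $n_c$. Define

$$
\mathcal N(s)=\det\begin{bmatrix}sI-\mathcal A&-\mathcal B\\ C&0\end{bmatrix}.
$$

Every zero of $\det N$ is a zero of $\mathcal N$. Indeed, let $b^*N(s)=0$ with $b\ne0$, and put $\zeta=\sum_is^{n-i}b^*x_{[i]}$. In the linearization, $\dot\zeta-s\zeta$ is a linear function of $y$ alone. This identity gives a nonzero left null vector of the displayed matrix.

If $\mathcal N(\mathrm i\omega)=0$, the linearization has a nontrivial state-input motion proportional to $\exp(\mathrm i\omega t)$ with $y=0$. An internal model with eigenvalue $\mathrm i\omega$ generates the required input at zero error. This contradicts exponential stability. Hence $\mathcal N$ has no imaginary zeros and is not identically zero.

Now take $\Omega=0$ and $\Xi=1$. The closed-loop characteristic polynomial is

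$$
p_\alpha(s)=\det\begin{bmatrix}sI-\mathcal A&-\mathcal B\\ \alpha C&sI\end{bmatrix}=\sum_{j=0}^m\alpha^jc_j(s),
$$

where $\deg c_0=n_c+m$ and $c_m=\mathcal N$. It is Hurwitz for every $\alpha>0$. Since $\alpha^{-m}p_\alpha\to\mathcal N$ as $\alpha\to\infty$, Hurwitz's theorem excludes zeros of $\mathcal N$ in the open right half-plane. Thus $\det N$ is Hurwitz.

Finally, suppose that $B_1$ is singular. Then $C\mathcal B=B_1\psi_1(0,0)$ is singular, so $\deg\mathcal N<n_c-m$. For the nonzero $c_j$, put $d_j=\deg c_j$. Then

$$
\theta:=\max_{j<m}\frac{d_j-d_m}{m-j}>2 .
$$

As $R\to\infty$, the polynomial $R^{-\theta m-d_m}p_{R^\theta}(Rs)$ converges to a polynomial $\pi(s)$ with at least two terms. Its exponents differ by more than two, so both the sum of its roots and the sum of their squares vanish.

By Hurwitz's theorem, these roots lie in the closed left half-plane. The first sum then forces them to be imaginary, and the second forces them to be zero. Thus $\pi$ is a monomial, a contradiction. This proves Theorem 2(ii). ∎

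**Example 1.** Consider

$$
\dot y=Gu,\qquad G=\begin{bmatrix}1&-\theta\\ \theta&1\end{bmatrix},\qquad|\theta|\le\tfrac12 .
$$

For $\theta=0$, the feedback $u=v-ky$ with $k>0$ is passivating. With $\Omega=0$ and $\Xi=1$, the loop in complex notation is

$$
\ddot y+(1+\mathrm i\theta)(k\dot y+\alpha y)=0 .
$$

For every $\theta\ne0$, it has an undamped mode at $\alpha=k^2(1+\theta^2)/\theta^2$. An arbitrarily small identification error therefore destroys the independence of the two designs.

Now take $u=K(v-ky)$, with

$$
K=\begin{bmatrix}1&0\\0&1/9\end{bmatrix},\qquad \Sigma=\begin{bmatrix}1&-5\theta/4\\-5\theta/4&1\end{bmatrix}.
$$

Both $\Sigma$ and $\Sigma GK$ are symmetric positive definite. This feedback passivates the whole family, and the loop is stable for every internal model (18).

## 5. Limits of robust incremental passivation

This section shows that three features of Theorem 1 cannot be removed. The proof of (c) uses a link between monotone and quasiconformal maps in the spirit of [21].

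**Proposition 1.**

*(a) Let $m\ge2$. Consider plants of the form (1) or (7), of equal order, whose gains $B_1$ or $G$ fill a set with nonempty interior. No single controller (4) passivates them all with a common weight. This applies to (3) whenever $\mathbf Q\succ0$.*

*(b) The plant $\dot z=-z+y$, $\dot y=z^2y+u$ satisfies Assumptions 3 and 4. No static output feedback of the form (4) passivates it.*

*(c) Let $m\ge3$ and $0<\varepsilon<1$. The plants*

$$
\dot y=w\exp(|y|^2)\,y+Gu,\qquad w\in[0,1],\qquad\|G-I\|\le\varepsilon,
$$

*satisfy Assumptions 3 and 4. No $C^1$ controller $\dot\xi=\varphi(\xi,y)$, $u=K(v-\psi(\xi,y))$, of any finite order, passivates them all with storage functions vanishing at a common point $(\chi_0,\chi_0)$. This holds even with plant-dependent weights.*

*Proof.* (a) Evaluate $\psi_1$ at one state. By Lemma 1, this matrix is invertible, and $\Sigma G\psi_1$ is symmetric for an open set of gains $G$. The symmetric matrices have empty interior when $m\ge2$, a contradiction.

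(b) The assumptions hold with $W=|\delta z|^2$. Suppose that $u=\psi_0(y)+\psi_1(y)v$ is passivating. By Lemma 1, $\psi_1$ is a positive constant. Any $C^1$ output can then be produced, and the supply is a positive multiple of

$$
\delta y\,\big(\delta\dot y-\delta(z^2y)-\delta\psi_0\big).
$$

Drive both solutions from the origin to $(z,y)=(R,0)$ with the same input, which uses no supply. Reset the clock, and take $y_1=\sin^2\pi t$ and $y_2=0$ on $[0,1]$. Since $z_1\ge R\exp(-1)$, the total supply is at most $c_1-c_2R^2$, with $c_2>0$. By (5), it is at least $-V(0,0)$. This fails for large $R$.

(c) There are no inverse dynamics, and Assumption 4 holds with $K_0=I$. Suppose that such a controller exists, with weights $\Sigma_G$. By Lemma 1 and (6), $K$ is invertible and

$$
V=\tfrac12\delta y^\top H_G\delta y+V_0(\xi_1,\xi_2),\qquad H_G=\Sigma_G(GK)^{-1}\succ0 .
$$

The nonnegative function $V_0$ vanishes at $(\xi_0,\xi_0)$, and so does its gradient. Put $f(y)=\psi(\xi_0,y)-\psi(\xi_0,0)$. At $\xi_1=\xi_2=\xi_0$, inequality (5) becomes

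$$
\delta y^\top\Sigma_G\,\delta f\ge c_G|\delta y|^2+w\,\delta y^\top H_G\,\delta\big(\exp(|y|^2)y\big).\tag{21}
$$

Make the same linear change of coordinates in $y$ and $v$ so that one of the weights is $I$. Taking $w=1$ and $y_2=0$ in (21) gives, for some $c_1>0$,

$$
y^\top f(y)\ge c_1\exp(c_1|y|^2)|y|^2 .\tag{22}
$$

The weights are symmetric, so $\mathbb R^m$ is an orthogonal sum of minimal subspaces invariant under all of them. If all these subspaces were lines, the weights would be diagonal in a common basis. In that basis, symmetry of $\Sigma_G\Lambda$, with $\Lambda=GK$, would imply

$$
\Lambda_{12}\Lambda_{23}\Lambda_{31}=\Lambda_{21}\Lambda_{32}\Lambda_{13}
$$

on an open set of matrices. This is impossible. Hence some minimal invariant subspace $E$ has dimension $k\ge2$.

Let $f_E:E\to E$ be the restriction of $f$ followed by orthogonal projection. By (21) with $w=0$, it is strongly monotone and therefore a $C^1$ diffeomorphism. Its Jacobians belong to the closed cone

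$$
\mathcal J=\{X:E\to E\ \text{linear}:\ b^\top\Sigma_GXb\ge0\ \text{for all }b\in E\text{ and all }G\}.
$$

A matrix with positive semidefinite symmetric part has the same kernel as its transpose. Apply this fact to $\Sigma_GX$ and to $X$, for $X\in\mathcal J$. Then $Xb=0$ implies $X^\top\Sigma_Gb=0$, and hence $X\Sigma_Gb=0$. Thus $\ker X$ is invariant under all the weights.

By minimality of $E$, every nonzero element of $\mathcal J$ is invertible. By compactness of the unit sphere of $\mathcal J$, their condition numbers are bounded.

Let $\phi=f_E^{-1}$, let $\mathbb B_R$ be the ball of radius $R$ in $E$, and let $A(R)$ be the volume of $\phi(\mathbb B_R)$. The isoperimetric inequality, Hölder's inequality, and the bound on condition numbers give

$$
A(R)\le c_2\Big(\int_{\partial\mathbb B_R}\|D\phi\|^{k-1}\Big)^{\frac k{k-1}}
\le c_3R\int_{\partial\mathbb B_R}\|D\phi\|^k\le c_4RA'(R).
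$$

Therefore $A(R)\ge A(1)R^{1/c_4}$ for $R\ge1$. On the other hand, (22) gives $A(R)=O((\log R)^{k/2})$. This is a contradiction. ∎

## 6. Conclusion and future work

For plants with output nonlinearities satisfying Assumptions 1 and 2, a frequency test on noisy input-output data decides whether strict incremental passivation is possible with plant-dependent weights. When the test holds, static output feedback suffices, and polynomial libraries admit global asymptotic regulation. For uniformly contracting nonlinear inverse dynamics, one controller state suffices under the hypotheses of Theorem 1. That theorem needs no weight for one input, needs weights from two inputs on, and needs a growth restriction from three inputs on.

*Future work.* The exact test covers neither nonlinearities in unmeasured states nor noise models other than an energy bound. Asymptotic regulation was proved only for trigonometric polynomial steady-state inputs and noise-free online measurements. The impossibility results leave open controllers that are nonsmooth or not affine in the virtual input.
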